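# On the Size of Two-Layered Perceptrons: Doubly Exponentially Many Hidden Units Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the hidden layer of a two-layered perceptron may have to be when it classifies a region exactly. Mayoraz asked whether the number of hidden units can be exponential in the length $s$ of a binary description of the region. We show that the worst case is $2^{2^{\Theta(\sqrt s)}}$. The lower bound comes from a union of $O(n)$ convex pieces in dimension $O(n)$. Two hidden layers classify it with $O(n)$ units. One hidden layer also classifies it, but needs at least $2^{2^n-2}$ units, even with arbitrary real weights and with errors allowed on a null set. The upper bound applies to every region that one hidden layer can classify. We also show that exponentially many units can be needed in the plane, and that polynomially many suffice when the number of half-spaces is fixed.

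# 1 Introduction

Two hidden layers of linear threshold units can classify any finite union of polyhedra, with one unit for each half-space and one for each polyhedron [Lip87]. With a single hidden layer only some regions can be classified. They form the class $\mathcal{LP}_2$, for which many necessary or sufficient conditions are known [GC90, ZAW92, Sho93, Gib96, BKPM97, SGM98]. The purpose of these conditions is to tell when a layer can be saved. They leave open the price of saving it, since the remaining layer may need hyperplanes that are nowhere visible in the region.

Mayoraz [May98] met this obstacle when he proved that recognizing $\mathcal{LP}_2$ is *NP*-hard. He gave a pair of triangles for which his networks were exponentially larger than the description of the region, and he could not decide whether this was avoidable. His first open problem asks whether some region of $\mathcal{LP}_2$ requires exponentially many hidden units.

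We know of no published answer, and of no published upper bound covering all of $\mathcal{LP}_2$. Related size bounds concern two hidden layers [KCB24], approximation [ES16, KCLS25], regions with exponentially many facets [PS16], or real-valued ReLU networks [Saf26]. The separations obtained there are at most singly exponential.

The aim of this paper is to show that the price is *doubly* exponential in the worst case, and never more. The lower bound combines two mechanisms. The first forces a sequence of jumps of the network to double at each step. It is a quantitative relative of the weight comparisons behind the critical cycles of [BKPM97], and we make it run for $2^n-1$ steps using only $O(n)$ half-spaces. The second turns large weights into many units, by forcing a variation as large as the last jump to be assembled from weights smaller than the first.

For the upper bound, we summarize an arbitrary network by a solution of a finite linear system and rebuild a network from a small solution. The rebuilding uses two known tools: integral representations by half-spaces [Ito91, Kur97] and sampling from such representations [Bar92].

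Section 2 fixes the model and gives two elementary lemmas. Section 3 shows both mechanisms at work in the plane. The doubly exponential lower bound is proved in Section 4 and the matching upper bound in Section 5, with one technical proof left to the annex. Section 6 lists open problems.

# 2 Formalization of the problem

We write $[P]$ for the truth value, 0 or 1, of a statement $P$. As in [May98], $V^o$ is the interior of $V\subset\mathbb R^d$ and $\overline V$ is its *complement*. A *step sum* with $N$ units is a function

$$f(x)=t_0+\sum_{i=1}^N t_i\,[\ell_i(x)\ge0],\tag{1}$$

where the $\ell_i$ are affine and all coefficients are arbitrary reals. It *classifies* the region $\{f\ge0\}$, and $\mathcal{LP}_2$ is the class of regions obtained in this way. The indicators of open half-spaces, slabs and hyperplanes are step sums.

**Definition 2.1** For $V\in\mathcal{LP}_2$, let $N(V)$ be the least number of units of a step sum classifying $V$. Let $N_0(V)\le N(V)$ be the least number when errors on a set of measure zero are allowed.

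Following [May98], a region is given by a *basis* of $m\ge 1$ closed half-spaces and a disjunctive normal form (DNF) in their indicators. Each term describes a *pseudo-polyhedron*, that is, an intersection of open and closed half-spaces. We take the basis to have integer coefficients. The *size* $s$ of the description is the number of bits used to write the $m\times(d+1)$ coefficient matrix in binary and each term as a word in $\{0,1,*\}^m$.

Throughout, $\varepsilon,\varepsilon',\rho$ denote sufficiently small positive numbers, each chosen after the objects introduced before it.

## 2.1 Midpoints and jumps

Let $\operatorname{sg}$ be the sign function with values $-1,0,1$. Since $2[t\ge0]=1+\operatorname{sg}t+[t=0]$, a step sum with $N$ units can be written as

$$f=f^*+\sum_H b_H\mathbf 1_H,\qquad f^*=c_0+\sum_H a_H\operatorname{sg}\ell_H.\tag{2}$$

Here $H=\{\ell_H=0\}$ runs over at most $N$ distinct hyperplanes, the *hyperplanes of $f$*. For any other hyperplane we put $a_H=b_H=0$. For every point $p$ and vector $u$,

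$$f^*(p)=\tfrac12\big(f^*(p+\varepsilon u)+f^*(p-\varepsilon u)\big),\tag{3}$$

because this holds for each function $\operatorname{sg}\ell_H$.

Let $U$ be an affine subspace and $e$ a vector. The *jump* of $f$ from $U$ in the direction $e$ is

$$\omega(U,e)=\sum_{H\supseteq U}a_H\operatorname{sg}\ell_H(p+e),\qquad p\in U.$$

It does not depend on $p$, and $\omega(U,-e)=-\omega(U,e)$. Call $p\in U$ *generic in $U$* if every hyperplane of $f$ through $p$ contains $U$. For such a point,

$$f^*(p+\varepsilon e)=f^*(p)+\omega(U,e).\tag{4}$$

**Lemma 1** Let $f$ classify $V$ up to a null set.

1. If $p\in V^o$, then $f^*(p)\ge0$.
2. Let $p\in U$. If $p'+\varepsilon e\in V^o$ for every $p'\in U$ near $p$, then $f^*(p)+\omega(U,e)\ge0$.
3. If $f$ classifies $V$ exactly, and $V$ contains a neighbourhood of $p$ in a hyperplane $H$, then $f^*(p)+b_H\ge0$.

The same statements hold with $\overline V$ in place of $V$ and "$<0$" in place of "$\ge0$".

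**Proof**: Take $U=\mathbb R^d$ in part 1 and $U=H$ in part 3. Choose a direction $u$ in $U$ along which every $\ell_H$ that is non-constant on $U$ varies. The points $p\pm\varepsilon u$ are generic in $U$, so by (3) we may assume that $p$ is generic.

In part 1, $f$ is then constant near $p$ and equal to $f^*(p)$. Part 2 follows from (4) and part 1. In part 3, $f(p)=f^*(p)+b_H$. △

## 2.2 Building regions of $\mathcal{LP}_2$

Membership will always be proved by the next lemma. It combines the priority weights used for iterated differences in [ZAW92, Sho93] with uniform approximation.

**Lemma 2** Let $F_0,\dots,F_k$ be integer-valued step sums whose common zero set $T$ lies in a compact set $X$, and let $C\subset T$. Suppose that there are a step sum $G$, a continuous function $h$ on $X$ and $\gamma>0$ such that $G+h\ge\gamma$ on $C$ and $G+h\le-\gamma$ on $T\setminus C$. Then $\mathcal{LP}_2$ contains

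$$V=C\cup\{x\notin T\mid \text{the first non-zero number among }F_0(x),\dots,F_k(x)\text{ is positive}\}.\tag{5}$$

**Proof**: By the Stone–Weierstrass theorem, the functions $\exp\langle w,x\rangle$ span a dense subspace of the continuous functions on $X$. Each of them is a uniform limit of step sums on $X$. Hence some step sum $h'$ is within $\gamma/2$ of $h$ on $X$. Step sums are bounded, so $G+h'+\sum_j\mu^{k+1-j}F_j$ classifies $V$ for large $\mu$. △

# 3 A planar example

Let $n\ge7$ be odd. Put $c_1=c_4=0$, $c_n=1$, and $c_i=4^i$ for the other $i\le n$. Let $D_i$ be the line $x+y=2c_i$ if $i$ is odd, and the line $x-y=2c_i$ if $i$ is even.

For $i<n$, the lines $D_i$ and $D_{i+1}$ meet at $v_i=(c_i+c_{i+1},\pm(c_i-c_{i+1}))$. The abscissas of these points are distinct integers of absolute value at least 16, and so are their ordinates. Let $R_i=v_i+[-\frac14,\frac14]^2$. Let $Q_i$ be an open axis-parallel quadrant with apex $v_i$ that contains one half of $D_{i+1}$. Finally, let $R_0=[-3,3]^2$ and $\Sigma=D_n\cap\{|y|\le\frac12\}$. The region is

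$$P_n=\big(R_0\cap(D_1\cup D_4\cup(D_n\setminus\Sigma))\big)\ \cup\ \bigcup_{i=1}^{n-1}\big(R_i\cap(Q_i\cup D_{i+1})\big).$$

Among the lines $D_j$, only $D_i$ and $D_{i+1}$ meet $R_i$ for $i\ge1$, and only $D_1,D_4,D_n$ meet $R_0$.

**Proposition 3** The region $P_n$ is a union of $O(n)$ segments and squares, has size $O(n^2)$, and belongs to $\mathcal{LP}_2$. Moreover $N(P_n)\ge2^{n-5}$.

**Proof**: The size is clear. For membership, let $J$ and $J'$ be the projections of $\bigcup_{i\ge0}R_i$ on the two axes. The set $X=J\times J'$ is a union of disjoint compact rectangles, among which are the $R_i$. Apply Lemma 2 with the single function $F_0=[x\in J]+[y\in J']-2$ and with

$$G=\sum_{i\le n}8^i\mathbf 1_{D_i}+3\sum_{i<n}8^iq_i-2\,[\,|y|\le\tfrac12\,],$$

where $q_i$ is the sum of the indicators of the two open half-planes defining $Q_i$. The function $h$ is chosen separately on each rectangle.

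- On $R_i$, $i\ge1$, take the constant for which $G+h=8^i(\mathbf 1_{D_i}+8\cdot\mathbf 1_{D_{i+1}}+3q_i-5)$.
- On $R_0$, cancel the constant contributed by the $q_i$. Then add a continuous function with values in $[1-8^n,-1]$ that equals $-1$ on $D_1\cup D_4$ and $1-8^n$ on $\Sigma$.
- On the other rectangles, take a large negative constant.

Then $G+h\ge1$ on $P_n$ and $G+h\le-1$ on $X\setminus P_n$.

Now let $f$ classify $P_n$ with $N$ units, and write $b_i=b_{D_i}$. Near $v_i$, the set $D_i\setminus\{v_i\}$ lies outside $P_n$, so Lemma 1(3) and (3) give $f^*(v_i)<-b_i$. On the half of $D_{i+1}$ inside $Q_i$ we have $f^*\ge0$ near $v_i$, and on the other half $f^*\ge-b_{i+1}$. Thus $f^*(v_i)\ge-b_{i+1}/2$, and

$$b_{i+1}>2b_i.$$

Let $B=(D_1\cup D_4)\cap R_0^o$, and let $H$ be any line through a point $p\in B$. Inside $R_0$ the region is contained in three lines. Lemma 1(2), applied to both sides of $H$, therefore gives $f^*(p)+|a_H|<0$. Also $f^*\ge-b_1$ on $B\cap D_1$ and $f^*\ge-b_4$ on $B\cap D_4$. It follows that $0<b_1<b_4$, and that $|a_H|<b_4$ for every line meeting $B$.

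The set $B$ is connected, and its convex hull contains $(0,0)$ and $(2,0)$. A line that misses $B$ therefore contributes equally to $f^*$ at these two points. Since $(2,0)$ is the midpoint of $\Sigma$, we have $f^*(2,0)<-b_n$. Hence

$$b_n-b_4<f^*(0,0)-f^*(2,0)\le2Nb_4.$$

As $b_n>2^{n-4}b_4$, we get $2N+1>2^{n-4}$. △

# 4 A doubly exponential lower bound

In the planar example each doubling costs a line in the description, and the argument depends on pieces of measure zero. We now remove both limitations. The lines are replaced by subspaces attached to the $2^n$ vertices of a cube, which has only $2n$ facets.

## 4.1 The region

Fix $n\ge1$, and put $K=2^n$ and $\eta=2^{-n-3}$. A point of $\mathbb R^{6n+8}$ consists of six *registers* $(x^j,z_j)\in\mathbb R^n\times\mathbb R$, $j=1,\dots,6$, and a point $y\in\mathbb R^2$. Let

$$\kappa(x)=\sum_{i=1}^n2^{i-1}x_i,\qquad\kappa_j=\kappa(x^j),\qquad\sigma_j=2[z_j>0]-1.$$

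For $v\in\{0,1\}^n$ with $\kappa(v)=k$, the register value $(v,0)$ is called *hub $k$*. The hubs are numbered $0,\dots,K-1$.

For $j=1,\dots,6$ define the step sum

$$F_j=n[z_j>0]-\#\{i\mid x^j_i\notin[0,1]\}.$$

Register $j$ is *settled* if $F_j=0$. This happens in two ways: either $\sigma_j=-1$ and $x^j\in[0,1]^n$, or $\sigma_j=+1$ and every coordinate of $x^j$ is outside $[0,1]$. Near a hub these two sets are opposite cones.

Let $X$ be the set defined by the following conditions:

- $-\eta\le x^j_i\le1+\eta$ and $|z_j|\le1$, for all $i$ and $j$;
- $|\kappa_j-\kappa_1|\le\frac18$, for $j=2,3,4$;
- $|\kappa_j-\kappa_1-o_j|\le\frac18$ for some *offset* $o_j\in\{-1,0,K-1\}$, for $j=5,6$;
- $1\le|y_1|\le20$ and $1\le|y_2|\le20$.

We put $o_1=\dots=o_4=0$. Each condition places a linear form in a finite union of intervals. So minus the number of violated conditions is a step sum $F_0$, whose zero set is $X$.

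The last condition describes four squares: $Y_0$ (north-east), $Y_1$ (south-west), $Y_2$ (north-west) and $Y_3$ (south-east). Fixing the two offsets and the square divides $X$ into at most 36 disjoint compact polytopes, called *rooms*.

For $j=5,6$ let

$$\Phi_j=1+\sigma_1+\sigma_2+2\sigma_3+2\sigma_4+4\sigma_j,$$

which is an odd integer between $-9$ and $11$. Each room has a *rule*:

| Room | Rule |
|---|---|
| $(o_5,o_6)=(0,-1)$ | $\Phi_5>0$ |
| $(o_5,o_6)=(-1,0)$ | $\Phi_6>0$ |
| $(o_5,o_6)=(0,K-1)$ and $y\notin Y_0$ | $\Phi_5>0$ and $\sigma_6=+1$ |
| any other room | always true |

**Definition 4.1** Let $T$ be the set of points of $X$ at which all registers are settled, and let $C$ be the set of points of $T$ that satisfy the rule of their room. The region $V_n$ is given by (5) with the functions $F_0,\dots,F_6$.

**Lemma 4** The region $V_n$ is bounded. It has a basis of $O(n)$ half-spaces, a DNF with $O(n)$ terms, and size $O(n^2)$.

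**Proof**: Since $F_0<0$ outside $X$, we have $V_n\subset X$. Within a room, $V_n$ is the union of the six sets $\{F_1,\dots,F_{j-1}\ge0,\ F_j>0\}$ and of the set where $F_1,\dots,F_6\ge0$ and the rule holds.

The set $\{F_j\ge0\}$ is the union of $\{z_j>0\}$ and $\{x^j\in[0,1]^n\}$. The set $\{F_j>0\}$ is the union of the $n$ sets $\{z_j>0,\ 0\le x^j_i\le1\}$. A rule involves at most six half-spaces. Distributing gives $O(n)$ terms over $O(n)$ half-spaces.

The coefficient matrix has $O(n^2)$ entries. Of these, $O(n)$ have $O(n)$ bits and the others are bounded. △

**Lemma 5** $V_n\in\mathcal{LP}_2$.

**Proof**: Let $\mathbf 1$ be the all-ones vector, and consider the step sum

$$\Theta(x)=\sum_{v\in\{0,1\}^n}16^{\kappa(v)}\,[\langle2v-\mathbf 1,x-v\rangle>0].$$

Let $E$ be a positive continuous function of $\kappa_1$ that equals $16^k$ whenever $\kappa_1$ is within $\frac14$ of an integer $k$. We claim that on $T$

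$$2\Theta(x^j)=16^{o_j}(1+\sigma_j)E.\tag{6}$$

If $\sigma_j=-1$, then $x^j\in[0,1]^n$ and both sides vanish. If $\sigma_j=+1$, then each coordinate of $x^j$ lies outside $[0,1]$ and within $\eta$ of the corresponding coordinate of one vertex $v$. The scalar product is positive for this vertex, and at most $-1+n\eta<0$ for any other. So $\Theta(x^j)=16^{\kappa(v)}$. Moreover $|\kappa_j-\kappa(v)|\le\frac18$, so $\kappa_1$ is within $\frac14$ of $\kappa(v)-o_j$. This proves (6).

Put

$$G=2\Theta(x^1)+2\Theta(x^2)+4\Theta(x^3)+4\Theta(x^4)+8\Theta(x^5)+8\Theta(x^6).$$

We choose $h$ room by room and use (6) to evaluate $G+h$ on $T$.

- For the offsets $(0,-1)$, take $h=-9E$. Then $G+h=E\,(\Phi_5+\frac{1+\sigma_6}4)$, which has the sign of $\Phi_5$. The offsets $(-1,0)$ are symmetric.
- For the offsets $(0,K-1)$ and $y\notin Y_0$, take $h=-(9+8\cdot16^{K-1})E$. Then $G+h$ equals $E\Phi_5$ if $\sigma_6=+1$, and $E\,(\Phi_5-8\cdot16^{K-1})<0$ otherwise.
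- In the other rooms take $h=1$, so that $G+h\ge1$.

The rooms are disjoint and compact, so $h$ is continuous on $X$, and $|G+h|$ is bounded away from zero on $T$. Lemma 2 applies. △

## 4.2 From large jumps to many units

Let $f$ be any step sum with $N$ units that classifies $V=V_n$ up to a null set.

When register $j$ is at or near the hub $(v,0)$, let $e_j$ be the vector equal to $(2v-\mathbf 1,1)$ in that register and to zero elsewhere. A small displacement from the hub along $\pm e_j$ puts the register in the interior of the set where it is settled with $\sigma_j=\pm1$. If this has been done for all six registers at an interior point of a room, the resulting point lies in $V^o$ or in $\overline V^{\,o}$, as the rule dictates.

Let $U_j(k)$ be the affine subspace on which register $j$ is at hub $k$, and put $\omega_j(k)=\omega(U_j(k),e_j)$.

**Lemma 6** Let $p$ be an interior point of a room at which registers $1,\dots,5$ are all at hub $k$.

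(A) If $k\ge1$ and register 6 is at hub $k-1$, then $\omega_6(k-1)\le f^*(p)<\omega_5(k)/2$.

(B) Suppose that $k=0$, that $y\notin Y_0$, and that register 6 is displaced from hub $K-1$ by $\rho e_6$. Then $0\le f^*(p)<\omega_5(0)/2$. Moreover, $|a_H|\le f^*(p)$ for every hyperplane $H$ through $p$ whose equation involves $y$.

**Proof**: In both cases the rule near $p$ reduces to $\Phi_5>0$. We first prove the common upper bound. Let $p_\pm=p\pm\varepsilon e_4$.

At both points $p_-\pm\varepsilon'(e_1+e_2+e_3-e_5+e_6)$ all registers are settled, and $\Phi_5=1-2\pm(1+1+2-4)=-1$. By Lemma 1(1) and (3), $f^*(p_-)<0$.

The two points $p_+\pm\varepsilon'(e_1+e_2-e_3+e_6)$ lie in $U_5(k)$. Near either of them, leaving $U_5(k)$ along $-e_5$ gives $\Phi_5=1+2-4=-1$. By Lemma 1(2), $f^*<\omega_5(k)$ at both points, and hence $f^*(p_+)<\omega_5(k)$. Applying (3) to $p_\pm$ gives $f^*(p)<\omega_5(k)/2$.

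For the lower bounds, let

$$u=e_1-e_2+e_3+e_4-e_5.\tag{7}$$

At both points $p\pm\varepsilon u$ we have $\Phi_5=1\pm(1-1+2+2-4)=1$.

In case (A) these points lie in $U_6(k-1)$, and leaving this subspace along $-e_6$ near them leads into $V^o$. Lemma 1(2) and (3) give $f^*(p)\ge\omega_6(k-1)$.

In case (B) these points lie in $V^o$, so $f^*(p)\ge0$. If the equation of $H$ involves $y$, add to $u$ a vector in the $y$-plane so that the sum $u'$ is parallel to $H$. Then $p\pm\varepsilon u'\in H\cap V^o$. Lemma 1(2), applied to both sides of $H$, gives $f^*(p\pm\varepsilon u')\ge|a_H|$, and (3) completes the proof. △

Part (A) also holds with registers 5 and 6 exchanged, because the first two rules are symmetric. So for $1\le k\le K-1$,

$$\omega_5(k)>2\omega_6(k-1),\qquad\omega_6(k)>2\omega_5(k-1).$$

Since $K-1$ is odd, these inequalities and part (B) give

$$\omega_6(K-1)>2^{K-1}\omega_5(0)>0.\tag{8}$$

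By part (B), the three squares $Y_1,Y_2,Y_3$ can be crossed only by units of small weight. The next lemma controls the units that avoid them.

**Lemma 7** Let $\ell$ be an affine function on $\mathbb R^2$ with no zero in $Y_1^o\cup Y_2^o\cup Y_3^o$, and let $\varsigma_i$ be its sign on $Y_i^o$. Then $\operatorname{sg}\ell=\varsigma_2+\varsigma_3-\varsigma_1$ near the point $(4,4)$.

**Proof**: The point $(4,4)$ is the midpoint of $(-2,10)\in Y_2^o$ and $(10,-2)\in Y_3^o$. The point $(-4,-4)\in Y_1^o$ is the midpoint of $(-10,2)\in Y_2^o$ and $(2,-10)\in Y_3^o$. So if $\varsigma_2=\varsigma_3$, all four signs agree.

Otherwise we may assume by symmetry that $\varsigma_1=\varsigma_2=-\varsigma_3$. The point $(2,-2)\in Y_3^o$ lies between $(-2,-14)\in Y_1^o$ and $(4,4)$, so the sign at $(4,4)$ is $\varsigma_3$.

In both cases the sign is non-zero, so it persists nearby. △

**Theorem 8** For every $n\ge1$, the region $V_n\subset\mathbb R^{6n+8}$ belongs to $\mathcal{LP}_2$, is a union of $O(n)$ pseudo-polyhedra, has size $O(n^2)$, and satisfies

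$$N(V_n)\ \ge\ N_0(V_n)\ \ge\ 2^{2^n-2}.$$

**Proof**: By Lemmas 4 and 5, only the last inequality remains. Write $\omega=\omega_5(0)$. Let $p(y)$ be the point with registers $1,\dots,5$ at hub 0, register 6 at hub $K-1$, and last coordinates $y$. These points form a plane $\Pi$.

For $i=0,\dots,3$, choose $y^i\in Y_i^o$ so that $p(y^i)$ is generic in $\Pi$. Take $y^0$ close enough to $(4,4)$ for the conclusion of Lemma 7 to hold there for every hyperplane of $f$ to which that lemma applies. Put $g_i=f^*(p(y^i))$.

*The value $g_0$ is large.* The rule at $p(y^0)$ is always true. Apply Lemma 1(2) to $U_6(K-1)$ and $-e_6$ at the points $p(y^0)\pm\varepsilon u$, with $u$ as in (7). By (3) and (8),

$$g_0\ge\omega_6(K-1)>2^{K-1}\omega.\tag{9}$$

*The combination $g_2+g_3-g_1$ is less than $\omega$.* Let $\Delta=\omega(\Pi,e_6)$. By (4) and Lemma 6(B), $0\le g_i+\Delta<\omega/2$ for $i=1,2,3$. Thus $g_3-g_1<\omega/2$. The points $p(y^2)-\rho e_6\pm\varepsilon u$ have $\sigma_6=-1$ and lie in $\overline V^{\,o}$, so $g_2-\Delta<0$. Adding this to $g_2+\Delta<\omega/2$ gives $g_2<\omega/4$. Therefore

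$$g_2+g_3-g_1<\omega.\tag{10}$$

*Each unit accounts for little of the difference.* Consider the contribution of a hyperplane $H$ to $g_0+g_1-g_2-g_3$. It is zero if $\ell_H$ is constant on $\Pi$. By Lemma 7, it is also zero if $\ell_H(p(y))$ has no zero in $Y_1^o\cup Y_2^o\cup Y_3^o$.

In the remaining case, $\ell_H(p(y))$ takes both signs on one of these open squares. So does $\ell_H(p(y)+\rho e_6)$, and $H$ passes through a point covered by Lemma 6(B). Hence $|a_H|<\omega/2$, and the contribution is at most $4|a_H|<2\omega$. Summing over $H$,

$$g_0+g_1-g_2-g_3\le2N\omega.\tag{11}$$

From (9), (10) and (11) we get $2N+1>2^{K-1}$, so $N\ge2^{K-2}$. △

# 5 Upper bounds

Let $V\in\mathcal{LP}_2$ have the basis $\{\lambda_i\ge0\}$, $i=1,\dots,m$, with integer coefficients of absolute value at most $2^L$, where $L\ge1$. Add the constant function $\lambda_0=1$, and put

$$I=\{0,\dots,m\},\qquad M=m+1,\qquad r=\min(m,d)+1.$$

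Write $\lambda(x)=(\lambda_i(x))_{i\in I}=A\binom x1$, and let $\Lambda\subset\mathbb R^I$ be the column space of $A$. Its dimension is at most $r$.

The vectors $y\in\Lambda$ with $y_0>0$ are the positive multiples of the vectors $\lambda(x)$, and the sign vector $\operatorname{sg}y$ determines whether $x\in V$. We call this sign vector *true* or *false* accordingly. By the standard bound on the number of faces of an arrangement, the number $Z$ of sign vectors of $\Lambda$ satisfies

$$Z\le\sum_{i=0}^r2^i\binom Mi\le(6M/r)^r.\tag{12}$$

## 5.1 From networks to linear inequalities

We record a network by its jumps, using the composition of sign vectors familiar from oriented matroids.

**Definition 5.1** A *flat* is a set $S=\{i\mid y_i=0\}$ with $y\in\Lambda$. A *move* is a pair $(S,\tau)$, where $S$ is a flat and $\tau=\operatorname{sg}y_S\neq0$ for some $y\in\Lambda$. A *flag* is a sequence of moves $(S_1,\tau_1),\dots,(S_k,\tau_k)$ in which $S_1=I$ and $S_{j+1}$ is the zero set of $\tau_j$; the latter condition also defines $S_{k+1}$. The *sign vector of the flag* agrees with $\tau_j$ on $S_j\setminus S_{j+1}$ and vanishes on $S_{k+1}$.

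The zero set of $\tau$ in a move $(S,\tau)$ is again a flat: add a small multiple of a vector realizing $\tau$ to a vector defining $S$. Similarly, if $y^j\in\Lambda$ realizes $\tau_j$, then

$$y^1+\varepsilon y^2+\dots+\varepsilon^{k-1}y^k\tag{13}$$

realizes the sign vector of the flag. The spaces $\Lambda^S=\{y\in\Lambda\mid y_S=0\}$ increase strictly along a flag, so $k\le r$.

**Lemma 9** Let $W=(r+2)^{Z^2/2}$. There are numbers $g(S,\tau)=-g(S,-\tau)$ for the moves and $c(S)$ for the flats, all of absolute value at most $W$, such that

$$\sum_{j=1}^kg(S_j,\tau_j)+c(S_{k+1})\quad\begin{cases}\ge1&\text{for every flag with a true sign vector,}\\ \le-1&\text{for every flag with a false sign vector.}\end{cases}\tag{14}$$

**Proof**: Take a step sum $f$ classifying $V$. It has finitely many values, so after shifting and scaling we may assume that $f\ge1$ on $V$ and $f\le-1$ on $\overline V$. Homogenize the $\ell_H$ in (2) and compose them with a linear right inverse $\Lambda\to\mathbb R^{d+1}$ of $A$. This gives a function

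$$f(y)=c_0+\sum_Ha_H\operatorname{sg}\ell_H(y)+\sum_Hb_H[\ell_H(y)=0]$$

on $\Lambda$, in which the $\ell_H$ are linear. It is at least 1 when $\operatorname{sg}y$ is true and at most $-1$ when $\operatorname{sg}y$ is false.

Let $(S,\tau)$ be a move and $S'$ the zero set of $\tau$. The vectors realizing $\tau$ form an open subset of $\Lambda^{S'}$. Choose one of them, $y(S,\tau)$, such that every $\ell_H$ vanishing at it vanishes on all of $\Lambda^{S'}$. Make these choices with $y(S,-\tau)=-y(S,\tau)$, and put

$$g(S,\tau)=\sum_{\ell_H\equiv0\text{ on }\Lambda^S}a_H\operatorname{sg}\ell_H(y(S,\tau)),\qquad c(S)=c_0+\sum_{\ell_H\equiv0\text{ on }\Lambda^S}b_H.$$

Given a flag, let $y$ be the vector (13) with $y^j=y(S_j,\tau_j)$. We compare the contributions of each $\ell_H$ to $f(y)$ and to the left side of (14).

If $\ell_H$ vanishes on $\Lambda^{S_{k+1}}$, it contributes $b_H$ to both. Otherwise let $j\le k$ be the last index such that $\ell_H$ vanishes on $\Lambda^{S_j}$; it exists because $\Lambda^I=\{0\}$. Then $\ell_H(y^i)=0$ for $i<j$ and $\ell_H(y^j)\ne0$, so both contributions are $a_H\operatorname{sg}\ell_H(y^j)$. The left side of (14) thus equals $f(y)$, and the system is feasible.

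Keep one unknown for each pair of opposite moves and one for each flat. There are at most $Z^2$ unknowns, and each inequality has at most $r+1$ non-zero coefficients, all equal to $\pm1$. A minimal face of the solution set contains a point obtained by solving a non-singular square subsystem of equalities and setting the other unknowns to zero. Cramer's rule and Hadamard's inequality bound its coordinates by $W$. △

## 5.2 From linear inequalities to networks

**Definition 5.2** A function $F$ on a Euclidean space has *cost* at most $B$ if

$$F(y)=\int[\langle w,y\rangle\ge0]\,d\nu(w)\qquad\text{for every }y,$$

for some signed Borel measure $\nu$ of total variation at most $B$.

**Proposition 10** There is a function $F$ on $\mathbb R^I$, of cost at most $W(ML)^{O(M)}$, such that $F(\lambda(x))\ge1$ for $x\in V$ and $F(\lambda(x))\le-1$ for $x\notin V$.

The idea is to group the coordinates of $\lambda(x)$ by order of magnitude. This produces a flag, to which (14) assigns a value of the correct sign. A random rescaling of the coordinates then smooths the transitions between flags. The proof is in the annex.

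**Theorem 11** Every region $V\in\mathcal{LP}_2$ given as above satisfies

$$N(V)\le2^{(2M/r)^{O(r)}}\,(ML)^{O(M)},$$

with absolute implied constants.

**Proof**: We use the theorem of Vapnik and Chervonenkis [VC71] in the following form. For every probability measure on $\mathbb R^M$ and $0<\delta<\frac12$, there is a list of $(M/\delta)^{O(1)}$ points whose empirical measure is within $\delta$ of the given measure on every closed half-space.

Let $\nu$ represent the function $F$ of Proposition 10, and let $B\ge1$ be the bound on its cost. Apply the theorem with $\delta=1/(4B)$ to the normalized positive and negative parts of $\nu$. We obtain a linear combination of $(MB)^{O(1)}$ functions $[\langle w,y\rangle\ge0]$ that is within $\frac14$ of $F$ everywhere. Substituting $y=\lambda(x)$ gives a step sum that classifies $V$. The bound follows from (12) and the value of $W$. △

**Corollary 12** The largest value of $N(V)$ over the regions $V\in\mathcal{LP}_2$ of size at most $s$ is $2^{2^{\Theta(\sqrt s)}}$. The same holds for $N_0(V)$.

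**Proof**: The lower bound is Theorem 8. For the upper bound, we have $rM\le(d+1)(m+1)\le2s$, and we may take $L\le s$. Since $\log(2M/r)=O(\sqrt{M/r})$, we get $r\log(2M/r)=O(\sqrt s)$. The second factor in Theorem 11 is only $2^{O(s\log s)}$. △

Theorem 11 has two further immediate consequences.

**Corollary 13** Consider a layered threshold network of any depth whose first hidden layer has $m$ units with integer parameters of at most $L$ bits. If one hidden layer can classify its region, then $2^{2^{O(m)}}L^{O(m)}$ hidden units suffice.

By Theorem 8, $2^{2^{\Omega(m)}}$ units can be necessary, even when the given network has two hidden layers, $O(m)$ units in all, and $L=O(m)$.

**Corollary 14** For a fixed number of half-spaces, $N(V)$ is polynomial in the size of $V\in\mathcal{LP}_2$.

The two triangles in Figure 4 of [May98] are described by six half-spaces and a height parameter $\delta$. For integer $\delta$, Corollary 14 shows that $(\log\delta)^{O(1)}$ hidden units suffice. This decides the alternative left open there: the growth linear in $\delta$ is avoidable.

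**Remark 5.1** The proof of Theorem 11 applies unchanged to the sandwich problem of [May98], in which two disjoint regions are to be separated. Sign vectors belonging to neither region impose no inequality in (14).

# 6 Conclusion and open problems

Knowing that a region belongs to $\mathcal{LP}_2$ guarantees a network of doubly exponential size, and in general nothing smaller. In particular, any algorithm that writes down an exact single hidden layer unit by unit needs doubly exponential time on some inputs. The square root in Corollary 12 reflects the matrix encoding; any polynomially related encoding gives $2^{2^{s^{\Theta(1)}}}$.

Our lower bounds concern classification that is exact, or exact up to a null set, on real inputs. They do not apply to Boolean inputs or to a fixed positive error rate. Two questions seem natural. The first arises because Proposition 3, unlike Theorem 8, relies on pieces of measure zero.

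> Is $N_0(V)$ polynomial in the size of $V$ for all planar regions of $\mathcal{LP}_2$?

The second concerns individual regions instead of the worst case.

> What is the complexity of deciding whether $N(V)\le k$, given $V$ and an integer $k$ in binary?

# Annex

**Proposition 10.** There is a function $F$ on $\mathbb R^I$, of cost at most $W(ML)^{O(M)}$, such that $F(\lambda(x))\ge1$ for $x\in V$ and $F(\lambda(x))\le-1$ for $x\notin V$.

**Proof**: Below, $\|\cdot\|$ is the maximum norm, equal to zero for an empty vector. Cost is subadditive. It does not increase under a linear substitution in the argument, or under averaging over such substitutions. The functions $\operatorname{sg}\langle w,y\rangle$ and $[\langle w,y\rangle=0]$ have cost at most 2 and 3 respectively.

*Step 1: small coordinates can be made zero.* Let $\Gamma=r\cdot r!\cdot2^{rL}$. We claim that for every $y\in\Lambda$ and $S\subset I$ there is $y'\in\Lambda$ with

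$$y'_S=0,\qquad\|y-y'\|\le\Gamma\|y_S\|.\tag{15}$$

The system $(A\zeta)_S=y_S$ is solvable and has rank at most $r$. By Cramer's rule it has a solution with at most $r$ non-zero coordinates, each bounded by $r!\,2^{(r-1)L}\|y_S\|$. Take $y'=y-A\zeta$.

*Step 2: the function $F$.* Let $R=3\Gamma$. Take the numbers $g$ and $c$ of Lemma 9, and extend them by zero to pairs that are not moves and to sets that are not flats.

Given $y\in\mathbb R^I$, sort its non-zero coordinates by decreasing absolute value. Cut the list wherever an absolute value exceeds $R$ times the next one. This gives blocks of indices $B_1,\dots,B_k$. Let $S_j=I\setminus(B_1\cup\dots\cup B_{j-1})$, and let $\tau_j$ equal $\operatorname{sg}y$ on $B_j$ and zero on $S_{j+1}$. Define

$$\Psi(y)=\sum_{j=1}^kg(S_j,\tau_j)+c(S_{k+1}),\qquad F(y)=\mathbb E\,\Psi\big((e^{u_i}y_i)_{i\in I}\big).$$

Here the $u_i$ are independent, with density $\beta$ proportional to $\exp(-1/(u(1-u)))$ on $(0,1)$. This standard bump function has $p$-th derivative bounded by $C^{p+1}(p!)^2$, for an absolute constant $C$.

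Let $y=\lambda(x)$, and form the blocks of the rescaled vector for some value of $u$. The rescaling factors lie in $[1,3]$, so $|y_i|>\Gamma\|y_{S_{j+1}}\|$ for $i\in B_j$. By (15), $\tau_j$ is realized by a vector of $\Lambda$. By induction on $j$, the pairs $(S_j,\tau_j)$ therefore form a flag, and its sign vector is $\operatorname{sg}y$. Inequality (14) thus applies for every $u$, and $F(\lambda(x))$ satisfies the required inequalities. It remains to bound the cost of $F$.

*Step 3: decomposition.* The term $c(S_{k+1})$ is not affected by the rescaling. It equals

$$\sum_Sc(S)\,[y_S=0]\prod_{i\notin S}(1-[y_i=0]),$$

which expands into $3^M$ terms $\pm c(S)[y_J=0]$. The function $[y_J=0]$ is the average of $[\langle w,y_J\rangle=0]$ over a standard Gaussian vector $w$. So this part has cost at most $3^{M+1}W$.

For non-empty $S\subset I$, put $G_S(y_S)=g(S,\tau)$, where $\tau$ records the signs in the first block of $y_S$ and is zero elsewhere. Put $G_S(0)=0$. The sets $S_1,\dots,S_k$ are exactly the sets $S$ such that $y_S\ne0$ and $|y_i|>R\|y_S\|$ for all $i\notin S$. Hence

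$$\sum_{j=1}^kg(S_j,\tau_j)=\sum_SG_S(y_S)\prod_{i\notin S}\big(1-[\,|y_i|\le R\|y_S\|\,]\big).$$

Expand the products. Split each resulting term according to the first index $j\in S$ at which $|y_j|=\|y_S\|$. We obtain at most $M3^M$ terms. Each depends only on $y_J$, where $J$ consists of $S$ and the indices selected in the expansion. Each is odd, is invariant under multiplication by positive scalars, and vanishes when $y_j=0$. It therefore has the form

$$\operatorname{sg}(y_j)\,\psi(y_{J\setminus j}/y_j),\tag{16}$$

understood as zero when $y_j=0$.

We have $|\psi|\le W$, and $\psi(z)=0$ if $\|z\|>R$. Moreover, $\psi$ does not depend on $z_i$ in the range $|z_i|<R^{-M}$. Indeed, so small a coordinate can neither join the first block of $y_S$ nor change it, and it affects none of the other conditions.

Averaging (16) over the $u_i$ with $i\ne j$ replaces $\psi$ by $\varphi(z)=\mathbb E\,\psi((e^{u_i}z_i)_i)$. The last average, over $u_j$, does not increase the cost. The function $\varphi$ vanishes for $\|z\|>R$, and it does not depend on $z_i$ in the range $|z_i|\le2\delta$, where $\delta=R^{-M}/6$. In the logarithms of the non-zero $|z_i|$ it is a convolution with a smooth kernel. So $\varphi$ is smooth everywhere.

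Each application of $z_i\partial_i$ moves one derivative onto $\beta$. Since $z^p\partial^p=z\partial(z\partial-1)\cdots(z\partial-p+1)$,

$$|z^\alpha\partial^\alpha\varphi(z)|\le WM^{O(M)}\qquad\text{for }|\alpha|\le M.\tag{17}$$

*Step 4: the cost of a smooth function.* Let $q$ be odd, and let $\phi$ be smooth and compactly supported on $\mathbb R^q$. We claim that the function $(a,b)\mapsto\operatorname{sg}(a)\phi(b/a)$, extended by zero for $a=0$, has cost at most

$$\max_{\theta\in\mathbb S^{q-1}}\|\langle\theta,\nabla\rangle^q\phi\|_{L^1}.\tag{18}$$

Let $\mathcal R\phi(\theta,t)$ be the integral of $\phi$ over the hyperplane $\langle\theta,z\rangle=t$. Radon's inversion formula in odd dimension [Nat86, Section II.2] states that

$$\phi(z)=\int_{\mathbb S^{q-1}}h_\theta(\langle\theta,z\rangle)\,d\theta,\qquad h_\theta(t)=\frac{(-1)^{(q-1)/2}}{2(2\pi)^{q-1}}\,\partial_t^{q-1}\mathcal R\phi(\theta,t).$$

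Since $h_\theta$ has compact support, $h_\theta(t_0)=\frac12\int\operatorname{sg}(t_0-t)h_\theta'(t)\,dt$. Thus, for $a\neq0$,

$$\operatorname{sg}(a)\,\phi(b/a)=\frac12\iint\operatorname{sg}(\langle\theta,b\rangle-ta)\,h_\theta'(t)\,dt\,d\theta.$$

For $a=0$ the right side vanishes too, because $\int h'_\theta=0$. Finally, $\partial_t^q\mathcal R\phi(\theta,\cdot)=\mathcal R(\langle\theta,\nabla\rangle^q\phi)(\theta,\cdot)$, and the sphere has measure at most $2(2\pi)^{q-1}$. This proves (18).

*Step 5: summing over scales.* From the primitive of $\beta$, build a smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$\chi_0(t)=\chi(t/\delta),\qquad\chi_l(t)=\chi(2^{-l}t/\delta)-\chi(2^{1-l}t/\delta)\quad(l\ge1).$$

The first $O(M\log R)$ of these functions sum to 1 on $[-R,R]$. Since $\log R=O(M(L+\log M))$, the function $\varphi$ is a sum of $(ML)^{O(M)}$ pieces $\varphi(z)\prod_i\chi_{l_i}(z_i)$.

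In one piece substitute $z_i=2^{l_i}\delta\tilde z_i$. This does not change the cost of the associated function (16). The rescaled piece is supported in $\|\tilde z\|\le2$. On its support, either $l_i=0$ and $\varphi$ does not depend on $\tilde z_i$, or $|\tilde z_i|\ge\frac12$. By (17) and Leibniz's rule, all its derivatives of order at most $M$ are bounded by $WM^{O(M)}$.

If the number of variables is even, multiply the piece by $\chi$ of one more variable, which is afterwards set to zero. The number of variables is then odd and at most $M$. By (18), the piece contributes at most $WM^{O(M)}$ to the cost. Summing over the pieces and over the terms of Step 3 gives the bound $W(ML)^{O(M)}$. △

# References

[Bar92] A. R. Barron. Neural net approximation. In *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems*, pages 69–72, 1992.

[BKPM97] G. Brightwell, C. Kenyon, and H. Paugam-Moisy. Multilayer neural networks: one or two hidden layers? In *Advances in Neural Information Processing Systems 9*, pages 148–154. MIT Press, 1997.

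[ES16] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *Proceedings of COLT*, pages 907–940, 2016.

[GC90] G. J. Gibson and C. F. N. Cowan. On the decision regions of multilayer perceptrons. *Proceedings of the IEEE*, 78(10):1590–1594, 1990.

[Gib96] G. J. Gibson. Exact classification with two-layer neural nets. *Journal of Computer and System Sciences*, 52:349–356, 1996.

[Ito91] Y. Ito. Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks*, 4:385–394, 1991.

[KCB24] S. Khalife, H. Cheng, and A. Basu. Neural networks with linear threshold activations: structure and algorithms. *Mathematical Programming*, 2024. arXiv:2111.08117.

[KCLS25] I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

[Kur97] V. Kůrková, P. C. Kainen, and V. Kreinovich. Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks*, 10:1061–1068, 1997.

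[Lip87] R. P. Lippmann. An introduction to computing with neural nets. *IEEE ASSP Magazine*, 4:4–22, 1987.

[May98] E. N. Mayoraz. On the complexity of recognizing regions computable by two-layered perceptrons. *Annals of Mathematics and Artificial Intelligence*, 24:129–153, 1998.

[Nat86] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[PS16] X. Pan and V. Srikumar. Expressiveness of rectifier networks. In *Proceedings of ICML*, 2016. arXiv:1511.05678.

[Saf26] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[SGM98] C. Z. W. Hassell Sweatman, G. J. Gibson, and B. Mulgrew. Exact classification with two-layer neural nets in $n$ dimensions. *Discrete Applied Mathematics*, 81:19–39, 1998.

[Sho93] R. Shonkwiler. Separating the vertices of $n$-cubes by hyperplanes and its application to artificial neural networks. *IEEE Transactions on Neural Networks*, 4(2):343–347, 1993.

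[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

[ZAW92] P. J. Zwietering, E. H. L. Aarts, and J. Wessels. Exact classification with two-layered perceptrons. *International Journal of Neural Systems*, 3(2):143–156, 1992.
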